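\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\F}{\mathcal{F}}

\title{\bf Critic-Actor Without Differential Equations:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhatnagar, Borkar and Guin introduced the tabular critic-actor algorithm, whose policy moves faster than its value estimate. Their main theorem states that it converges almost surely to a set of $\epsilon$-optimal policies paired with their value functions. We give a short, self-contained proof under a subset of their assumptions. It replaces the theory of two time-scale stochastic approximation by one lemma on real sequences, applied first to the actor and then to the critic. The proof also identifies the limit of the critic and gives an explicit projection radius for each $\epsilon$.
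\end{abstract}

\section{Introduction}

Konda and Borkar \cite{KondaB} analysed tabular actor-critic algorithms as stochastic approximations in which the value estimate (the critic) moves fast and the policy (the actor) moves slowly. Bhatnagar, Borkar and Guin \cite{BBG} exchanged the two speeds in Algorithm 3 of \cite{KondaB} and named the result critic-actor. Their argument for its convergence \cite[Theorem 5]{BBG} passes to a projected ordinary differential equation (ODE) and then to a replicator dynamics. It appeals to the theory of asynchronous two time-scale schemes, to results on convergence to stable attractors, and to several lemmas of \cite{KondaB}.

We know of no other proof of this theorem. Panda and Bhatnagar \cite{Panda} use differential inclusions to study a different critic-actor scheme, with average reward and function approximation. Singh, Borkar and Moulines \cite{Singh} use projected ODEs and the Skorokhod map to show that a relative of Algorithm 3, with the critic on the fast scale, attains the best value in its constrained policy class. Their theory needs a contractive fast recursion, which critic-actor does not have.

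Indeed, the fast recursion is the main obstacle. When the critic is frozen, each policy parameter $t\in[-R,R]$ drifts at a constant velocity $-k$, where $k$ is an expected temporal difference. Its resting point jumps from $R$ to $-R$ as $k$ crosses zero, and the resulting policy need not be greedy (see Section~\ref{example}). Our observation is that the resting point does not have to be tracked. Up to a positive normalising factor, the critic depends on $t$ only through the product $e^tk$. At rest this product equals $\min_{|t|\le R}e^tk$, which is a \emph{continuous and strictly increasing} function of $k$. The normalising factor can be absorbed in the step size, and monotonicity then gives convergence.

The other ideas in the proof are known. Lemma~\ref{scalar} is the last-exit argument familiar from Lindley's recursion \cite{Lindley}. Treating an asynchronous scheme one coordinate at a time, without an ODE, follows Tsitsiklis \cite{Tsitsiklis}. We borrow from Barles and Souganidis \cite{Barles} the device of comparing upper and lower limits as sub- and supersolutions. The limiting equation turns out to be the expectile Bellman equation of offline reinforcement learning \cite{Ma,Kostrikov}, where its solution is known to approach the optimal value at extreme expectile levels. No result of these papers is assumed. We use only the Bellman equations and the almost sure convergence of $L^2$-bounded martingales.

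\section{The Basic Framework}

Consider a Markov decision process with finite state space $S$, finite action space $U$, transition probabilities $p(i,u,j)$, costs $g(i,u,j)$ and discount factor $\gamma\in(0,1)$. We write $\|\cdot\|$ for the maximum norm. Inequalities between vectors, and the addition of a scalar to a vector, are componentwise. For $V\in\mathbb{R}^S$, put
\[
k_{iu}(V)=\sum_j p(i,u,j)\big(g(i,u,j)+\gamma V(j)\big)-V(i),
\]
so that
\begin{equation}\label{diff}
k_{iu}(V)-k_{iu}(V')=\gamma\sum_j p(i,u,j)\big(V(j)-V'(j)\big)-\big(V(i)-V'(i)\big).
\end{equation}
The discounted cost $V_\pi$ of a stationary randomised policy $\pi$ and the optimal cost $V^*$ satisfy $V^*\le V_\pi$. They are the unique solutions of the respective Bellman equations \cite{Puterman}
\begin{equation}\label{bellman}
\sum_u\pi(i,u)k_{iu}(V_\pi)=0,\qquad \min_u k_{iu}(V^*)=0,\qquad i\in S.
\end{equation}

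\section{The Critic-Actor Algorithm}

Fix a radius $R>0$, called $\theta_0$ in \cite{BBG}. Let $\Gamma$ be the projection of $\mathbb{R}$ onto $[-R,R]$, and let $\Theta=[-R,R]^{S\times U}$. A parameter $\theta\in\Theta$ defines the policy
\[
\pi_\theta(i,u)=\frac{e^{\theta(i,u)}}{\sum_{v}e^{\theta(i,v)}}.
\]
Iteration $n$ updates the critic at a state $Y_n$ and the actor at a state-action pair $Z_n$. Let $\nu_1(i,n)$ and $\nu_2(i,u,n)$ count the times $m<n$ with $Y_m=i$ and with $Z_m=(i,u)$, respectively. Given positive deterministic sequences $\{a(n)\}$ and $\{b(n)\}$, set
\[
\alpha_n(i)=a(\nu_1(i,n))I\{Y_n=i\},\qquad \beta_n(i,u)=b(\nu_2(i,u,n))I\{Z_n=(i,u)\}.
\]
The algorithm of \cite{BBG} is
\begin{align}
V_{n+1}(i)&=V_n(i)+\alpha_n(i)\big[g(i,\phi_n,\xi_n)+\gamma V_n(\xi_n)-V_n(i)\big],\label{critic}\\
\theta_{n+1}(i,u)&=\Gamma\Big(\theta_n(i,u)-\beta_n(i,u)\big[g(i,u,\eta_n)+\gamma V_n(\eta_n)-V_n(i)\big]\Big).\label{actor}
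\end{align}
To describe the samples, let $\F_n$ be the history before iteration $n$. Given $\F_n$ and $Y_n=i$, the pair $(\phi_n,\xi_n)$ equals $(u,j)$ with probability $\pi_{\theta_n}(i,u)p(i,u,j)$. Given $\F_n$ and $Z_n=(i,u)$, the state $\eta_n$ has law $p(i,u,\cdot)$. We may take the initial values to be deterministic, by conditioning on them. Note that $\theta_n\in\Theta$ for $n\ge1$.

Define noise terms $N_{n+1}(i)$ and $M_{n+1}(i,u)$ by writing the square brackets in \eqref{critic} and \eqref{actor} as
\[
\sum_u\pi_{\theta_n}(i,u)k_{iu}(V_n)+N_{n+1}(i)\qquad\text{and}\qquad k_{iu}(V_n)+M_{n+1}(i,u).
\]
Then $\alpha_n(i)N_{n+1}(i)$ and $\beta_n(i,u)M_{n+1}(i,u)$ have conditional mean zero given $\F_n$.

\section{Convergence of the Critic-Actor Scheme}

As in \cite{BBG}, write $\bar b(n)=b(\nu_2(i,u,n))$. The pair $(i,u)$ in this definition may be fixed or may be $Z_n$; the proof is the same. For $x>0$, let
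\[
N_2(n,x)=\min\Big\{m>n:\sum_{l=n+1}^m\bar b(l)\ge x\Big\}.
\]

\begin{assum}[Step-Sizes]\label{a1}
Both step-size sequences are eventually non-increasing, and
\begin{itemize}
\item[(i)] $\sum_n a(n)=\sum_n b(n)=\infty$;
\item[(ii)] $\sum_n(a(n)^2+b(n)^2)<\infty$;
\item[(iii)] $a(n)=o(b(n))$;
\item[(iv)] $a(\lfloor xn\rfloor)/a(n)$ and $b(\lfloor xn\rfloor)/b(n)$ are bounded in $n$ for each $x\in(0,1)$.
\end{itemize}
\end{assum}

\begin{assum}[Frequent Updates]\label{a2}
\leavevmode
\begin{itemize}
\item[(i)] For some $\kappa>0$, almost surely, $\liminf_n\nu_1(i,n)/n\ge\kappa$ and $\liminf_n\nu_2(i,u,n)/n\ge\kappa$ for all $i,u$.
\item[(ii)] For each $x>0$, almost surely, the ratio of any two of the sums
\begin{equation}\label{sums}
\sum_{j=\nu_2(i,u,n)}^{\nu_2(i,u,N_2(n,x))}b(j),\qquad (i,u)\in S\times U,
\end{equation}
converges to a real number as $n\to\infty$.
\end{itemize}
\end{assum}

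These are the assumptions of \cite{BBG} with two omitted: their condition 1(v) on partial sums of the step sizes, and the counterpart of 2(ii) for the critic.

Let $s_n\ge0$. We call a real sequence $\{e_n\}$ \emph{negligible for} $\{s_n\}$ if, for every $\delta>0$,
\begin{equation}\label{negl}
\Big|\sum_{n\in J}e_n\Big|\le\delta\Big(1+\sum_{n\in J}s_n\Big)
\end{equation}
for all finite intervals $J$ of integers that begin sufficiently late. The terms of a convergent series are negligible, and so is any sequence of the form $o(1)s_n$. Linear combinations of negligible sequences are negligible.

\begin{lem}\label{scalar}
Let $s_n\ge0$ with $\sum_ns_n=\infty$, let $\{e_n\}$ be negligible for $\{s_n\}$, and let $c\in\mathbb{R}$ and $d>0$. Suppose that a real sequence $\{x_n\}$ satisfies, for all large $n$,
\begin{equation}\label{drift}
x_{n+1}>c\quad\Longrightarrow\quad x_{n+1}\le x_n-ds_n+e_n.
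\end{equation}
Then $\limsup_nx_n\le c$.
\end{lem}

\begin{proof}
Fix $\delta\in(0,d)$ and a time $n_0$ from which \eqref{negl} and \eqref{drift} hold. For $n>n_0$, let $m$ be the last index in $[n_0,n]$ with $x_m\le c$, or $m=n_0$ if there is none. Summing \eqref{drift} from $m$ to $n-1$ gives
\[
x_n\le x_m+\delta-(d-\delta)\sum_{l=m}^{n-1}s_l.
\]
If the sequence stayed above $c$ from $n_0$ on, this would force $x_n\to-\infty$, which is absurd. So for all large $n$ we have $x_m\le c$, and hence $x_n\le c+\delta$.
\end{proof}

\subsection{Convergence of the Faster Recursion}

The next lemma contains everything we need from the assumptions and from probability theory.

\begin{lem}\label{basic}
Almost surely, for all $i$ and $u$:
\begin{itemize}
\item[(i)] $\sum_n\alpha_n(i)=\sum_n\beta_n(i,u)=\infty$, the sequence $\{V_n\}$ is bounded, and $V_{n+1}-V_n\to0$;
\item[(ii)] the series $\sum_n\alpha_n(i)N_{n+1}(i)$ and $\sum_n\beta_n(i,u)k_{iu}(V_n)M_{n+1}(i,u)$ converge;
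\item[(iii)] $\{\|V_{n+1}-V_n\|\}$ is negligible for $\{\beta_n(i,u)\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By Assumption~\ref{a2}(i), the nonzero terms of $\{\alpha_n(i)\}$ are exactly $a(0),a(1),\dots$, and those of $\{\beta_n(i,u)\}$ are $b(0),b(1),\dots$. So both sequences tend to zero and have infinite sum. Put $K_n=\max\{\|V_n\|,\max|g|/(1-\gamma)\}$. Since $|g(i,\phi_n,\xi_n)+\gamma V_n(\xi_n)|\le K_n$, a critic update with step $s$ gives $K_{n+1}\le(|1-s|+s)K_n$. The factor is $1$ when $s\le1$. Hence $K_n$ is at most the finite deterministic constant $K_0\prod_j(|1-a(j)|+a(j))^{|S|}$, and \eqref{critic} gives $V_{n+1}-V_n\to0$.

(ii) The partial sums are martingales. By the deterministic bound on $V_n$, their squared increments add up to at most a constant times $\sum_j(a(j)^2+b(j)^2)$. They are therefore bounded in $L^2$, and converge almost surely.

(iii) For large $n$, all the counters lie between $\lfloor\kappa n/2\rfloor$ and $n$. By monotonicity and Assumption~\ref{a1}(iv), there is a constant $C$ such that, for large $n$ and all $i,u$,
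\begin{equation}\label{compare}
a(\nu_1(i,n))\le Ca(n),\qquad b(n)\le b(\nu_2(i,u,n))\le Cb(n).
\end{equation}
It follows that $\|V_{n+1}-V_n\|=O(a(n))=o(\bar b(n))$ and that $\sum_{i,u}\beta_n(i,u)\ge\bar b(n)/C$.

Cut time into blocks $J_r=(n_r,n_{r+1}]$, where $n_0=0$ and $n_{r+1}=N_2(n_r,1)$. By \eqref{compare}, the blocks are finite and $\sum_{n\in J_r}\bar b(n)\to1$. Therefore
\begin{equation}\label{blocks}
\sum_{n\in J_r}\|V_{n+1}-V_n\|\to0,\qquad \liminf_r\sum_{i,u}\sum_{n\in J_r}\beta_n(i,u)\ge\frac1C.
\end{equation}
The block sum $\sum_{n\in J_r}\beta_n(i,u)$ equals \eqref{sums} at $n=n_r$, $x=1$, except possibly for the first and last terms of \eqref{sums}, which tend to zero. The sums \eqref{sums} have bounded ratios, and by \eqref{blocks} their total stays away from zero. Hence there is $\lambda>0$ such that $\sum_{n\in J_r}\beta_n(i,u)\ge\lambda$ for every $(i,u)$ and all large $r$.

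Finally, an interval $J$ containing exactly $q$ whole blocks meets at most $q+2$ blocks. Given $\delta>0$, if $J$ begins late enough, then
\[
\sum_{n\in J}\|V_{n+1}-V_n\|\le\delta(q+2)\le\delta\Big(2+\frac1\lambda\sum_{n\in J}\beta_n(i,u)\Big).
\]
As $\delta$ is arbitrary, this proves (iii).
\end{proof}

From now on we fix a sample path on which the conclusions of Lemma~\ref{basic} hold. Define
\[
h(k)=\min_{|t|\le R}e^tk=\begin{cases}e^{-R}k,&k\ge0,\\ e^{R}k,&k\le0,\end{cases}
\qquad\qquad F_i(V)=\sum_uh\big(k_{iu}(V)\big),
\]
and let $F=(F_i)_{i\in S}$. The function $h$ is strictly increasing, with slope at most $e^R$.

\begin{prop}\label{fast}
For every $i$, we have $\sum_ue^{\theta_n(i,u)}k_{iu}(V_n)-F_i(V_n)\to0$.
\end{prop}

\begin{proof}
Fix $(i,u)$ and drop it from the notation. With $t_n=\theta_n(i,u)$ and $k_n=k_{iu}(V_n)$,
\[
t_{n+1}=\Gamma\big(t_n-\beta_n(k_n+M_{n+1})\big),\qquad |k_{n+1}-k_n|\le2\|V_{n+1}-V_n\|\to0.
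\]
Let $x_n=k_n(t_n+R)$ and fix $c>0$. Suppose that $n$ is large and $x_{n+1}>c$. Then $t_{n+1}>-R$, so the projection did not increase its argument. Also $k_{n+1}>c/(2R)$, so $k_n>c/(3R)$. Hence
\begin{align*}
x_{n+1}-x_n&=k_n(t_{n+1}-t_n)+(k_{n+1}-k_n)(t_{n+1}+R)\\
&\le-\Big(\frac{c}{3R}\Big)^2\beta_n-\beta_nk_nM_{n+1}+4R\|V_{n+1}-V_n\|.
\end{align*}
The last two terms are negligible for $\{\beta_n\}$ by Lemma~\ref{basic}. Since $c>0$ is arbitrary, Lemma~\ref{scalar} yields $\limsup_nk_n(t_n+R)\le0$. As $\Gamma$ is odd, the same argument applies to $(-k_n,-t_n,-M_{n+1})$ and yields $\limsup_nk_n(t_n-R)\le0$. By the mean value theorem,
\[
0\le e^{t_n}k_n-h(k_n)\le e^R\max\{k_n(t_n+R),\,k_n(t_n-R)\}.
\]
Thus $e^{t_n}k_n-h(k_n)\to0$. Now sum over $u$.
\end{proof}

\subsection{Convergence of the Slower Recursion}

The following comparison principle gives both the convergence of the critic and the accuracy of its limit.

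\begin{lem}\label{comparison}
If $F(V)\ge0\ge F(V')$, then $V\le V'$. In particular, $F$ has at most one zero.
\end{lem}

\begin{proof}
Suppose that $V-V'$ has a positive maximum $m$, attained at $i$. By \eqref{diff}, $k_{iu}(V)\le k_{iu}(V')-(1-\gamma)m$ for every $u$. Then $F_i(V)<F_i(V')$, a contradiction.
\end{proof}

\begin{prop}\label{slow}
The map $F$ has a unique zero $W$, and $V_n\to W$.
\end{prop}

\begin{proof}
Fix $i$ and put $s_n=\alpha_n(i)/\sum_ue^{\theta_n(i,u)}$. The denominator is at most $|U|e^R$, so $\sum_ns_n=\infty$. By Proposition~\ref{fast}, recursion \eqref{critic} reads
\begin{equation}\label{reduced}
V_{n+1}(i)=V_n(i)+s_nF_i(V_n)+e_n,
\end{equation}
where $e_n=o(1)s_n+\alpha_n(i)N_{n+1}(i)$ is negligible for $\{s_n\}$ by Lemma~\ref{basic}(ii).

Let $\overline V=\limsup_nV_n$ and $\underline V=\liminf_nV_n$, taken componentwise. Both are finite. Suppose that $F_i(\overline V)=-2d<0$, and set $\delta=d/(3|U|e^R)$. For large $n$ we have $V_n\le\overline V+\delta$ and $\|V_{n+1}-V_n\|\le\delta$. If in addition $V_{n+1}(i)>\overline V(i)-\delta$, then $V_n(i)>\overline V(i)-2\delta$. In that case \eqref{diff} gives $k_{iu}(V_n)\le k_{iu}(\overline V)+3\delta$ for every $u$, so
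\[
F_i(V_n)\le F_i(\overline V)+3\delta|U|e^R=-d.
\]
Lemma~\ref{scalar}, applied to \eqref{reduced} with $c=\overline V(i)-\delta$, now gives $\overline V(i)\le\overline V(i)-\delta$, which is absurd.

Symmetrically, suppose that $F_i(\underline V)=2d>0$, and define $\delta$ as before. For large $n$, the inequality $V_{n+1}(i)<\underline V(i)+\delta$ implies $k_{iu}(V_n)\ge k_{iu}(\underline V)-3\delta$ for every $u$, and so $F_i(V_n)\ge d$. Lemma~\ref{scalar}, applied to $-V_n(i)$, gives the contradiction $\underline V(i)\ge\underline V(i)+\delta$.

Thus $F(\overline V)\ge0\ge F(\underline V)$. By Lemma~\ref{comparison}, $\overline V\le\underline V$. So $V_n$ converges, and its limit is the unique zero of $F$.
\end{proof}

We can now prove Theorem 5 of \cite{BBG}. Let $D=\max_i\sum_uk_{iu}(V^*)\ge0$.

\begin{thm}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Given $\epsilon>0$, put
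\[
\bar\theta(\epsilon)=\frac12\log\Big(2+\frac{D}{(1-\gamma)\epsilon}\Big).
\]
For every radius $R\ge\bar\theta(\epsilon)$, the iterates $(V_n,\theta_n)$ of \eqref{critic}--\eqref{actor} converge almost surely to the set
\[
\{(V_{\pi_\theta},\theta):\ \theta\in\Theta,\ V^*\le V_{\pi_\theta}\le V^*+\epsilon\}.
\]
\end{thm}

\begin{proof}
The iterates are bounded, so it suffices to show that every limit point lies in this set. By Proposition~\ref{slow}, a limit point has the form $(W,\theta)$ with $\theta\in\Theta$. By Proposition~\ref{fast},
\[
\sum_ue^{\theta(i,u)}k_{iu}(W)=F_i(W)=0,\qquad i\in S.
\]
After normalisation, this is the Bellman equation \eqref{bellman} for $\pi_\theta$. Hence $W=V_{\pi_\theta}\ge V^*$.

For the upper bound, note that $k_{iu}(V^*+\epsilon)=k_{iu}(V^*)-(1-\gamma)\epsilon$. By \eqref{bellman}, $k_{iu}(V^*)$ is zero for some action $u$ and nonnegative for the others. Therefore
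\[
F_i(V^*+\epsilon)\le-e^R(1-\gamma)\epsilon+e^{-R}D\le0,\qquad i\in S.
\]
Lemma~\ref{comparison} gives $W\le V^*+\epsilon$.
\end{proof}

\begin{remark}\label{limit}
The proof identifies the limit for every $R>0$. For any $\theta\in\Theta$, equation \eqref{bellman} and the definition of $h$ give $F(V_{\pi_\theta})\le0$, so $W\le V_{\pi_\theta}$. Equality holds at every limit point of $\{\theta_n\}$. Together with the last step of the proof, this shows that
\[
W=\min_{\theta\in\Theta}V_{\pi_\theta},\qquad 0\le W-V^*\le\frac{De^{-2R}}{1-\gamma}.
\]
The equation $F(W)=0$ is the fixed-point equation of the expectile operator of \cite{Ma}, with uniform behaviour policy and level $1/(1+e^{2R})$.
\end{remark}

\section{An Example}\label{example}

Take one state and two actions, with costs $0$ and $1$. The two values of $k$ are $-(1-\gamma)V$ and $1-(1-\gamma)V$.

If the critic is frozen at some $V>1/(1-\gamma)$, both values are negative and both parameters climb to $R$. The policy then becomes uniform, however large $R$ is. So the fast attractors are not in general the nearly greedy policies described in Section IV-A of \cite{BBG}. This is why \eqref{reduced} has the drift $F_i(V)$ in place of the value iteration drift $\min_uk_{iu}(V)$. By Theorem~\ref{main}, the convergence theorem of \cite{BBG} nevertheless holds as stated.

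In the same example, $V^*=0$ and $D=1$. Solving $F(W)=0$ gives
\[
W=\frac{1}{(1-\gamma)(1+e^{2R})},
\]
so the bound in Remark~\ref{limit} is asymptotically sharp as $R\to\infty$.

\section{Conclusions}

We proved the convergence theorem for tabular critic-actor directly from its recursions. The actor drives each product $e^{\theta(i,u)}k_{iu}(V)$ to its minimum over the allowed parameters. The critic then follows a drift that obeys a comparison principle, and so its upper and lower limits agree. Both steps rest on the same scalar lemma. The argument depends on having one parameter for each state-action pair, and we make no claim about versions with function approximation.

\end{document}
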